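# Robust Two-stage Linear Optimization with Independent Factors: Sharp Thresholds of Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-stage linear programs with complete fixed recourse and a worst-case mean-CVaR objective. The constraints depend affinely on $r$ independent random factors whose distributions are ambiguous. We seek a decision whose worst-case cost is, up to an additive error, at most the optimal cost of the problem with all factors multiplied by $\kappa$. For centered factors with given variance bounds, one sampled linear program of polynomial size attains $\kappa=\sqrt{\frac12\ln r}+O(1)$ with high probability, and attaining $(1-\delta)\sqrt{\frac12\ln r}$ is NP-hard for every $\delta>0$. We also treat every convex, weakly closed family of marginal distributions with bounded second moments, with the error scaled by the Lipschitz constant of the recourse function. A constant $\kappa$ is attainable if some member that can be sampled dominates the whole family in convex order after dilation by $\kappa$. If no member dominates in this way, attaining $\kappa$ is NP-hard. For centered factors of variance at most one and range $[-B,B]$, the threshold is exactly $\sqrt{1+\ln B}$.

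**Keywords:** Stochastic programming, distributional robustness, conditional value-at-risk, convex order, hardness of approximation

**MR(2010) Classification** 90C15, 90C60, 60E15

## 1 Introduction

Let the second-stage cost of a decision $\mathbf x$ be

$$\mathcal Q(\mathbf x,\boldsymbol\zeta)=\min\{\mathbf q^T\mathbf y:\ \mathbf A(\boldsymbol\zeta)\mathbf x+\mathbf D\mathbf y=\mathbf b(\boldsymbol\zeta),\ \mathbf y\ge0\},\tag{1.1}$$

where $\mathbf A(\cdot)$ and $\mathbf b(\cdot)$ are affine in a vector $\boldsymbol\zeta\in\mathbb R^r$ of factors. All data are rational, and $\mathbf x$ ranges over a nonempty polytope $\mathcal X$. We assume that $\{\mathbf z:\mathbf D^T\mathbf z\le\mathbf q\}$ is nonempty and bounded, so the recourse is complete and $\mathcal Q$ is finite. Risk is measured by $\rho=\mathbb E+\lambda\,\mathrm{CVaR}_\alpha$, with $\lambda\ge0$ and $0<\alpha<1$. For a family $\mathcal P$ of distributions and $\kappa>0$, put

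$$R_\kappa(\mathbf x)=\mathbf c^T\mathbf x+\sup_{\tilde{\boldsymbol\zeta}}\rho\big(\mathcal Q(\mathbf x,\kappa\tilde{\boldsymbol\zeta})\big),\qquad \mathrm{OPT}_\kappa=\inf_{\mathbf x\in\mathcal X}R_\kappa(\mathbf x).\tag{1.2}$$

The supremum is over random vectors with *independent* components, each having its own distribution in $\mathcal P$. The problem to be solved is that of $\kappa=1$.

Ling, Sun, Xiu and Yang (2017) [8] studied (1.1) and the same risk measure under bounds on the mean vector and the second-moment matrix, without independence. They asked whether the problem can be solved in polynomial time. They obtained NP-hardness, and a semidefinite program with two matrix inequalities for every vertex of the dual polytope. Bertsimas et al. (2010) [3] had earlier proved hardness for a random right-hand side. The affine model in [8] comes from Nemirovski and Shapiro (2006) [11], whose Bernstein approximation uses independent factors. A second-moment matrix cannot express independence, and discarding it can inflate the worst-case cost by a factor of order $\sqrt{r/\ln r}$ (Section 4.3). We therefore ask the question of [8] with independence retained.

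Independence makes the set of joint distributions nonconvex, so moment duality no longer applies. The classical way around this requires $\mathcal P$ to have a greatest element in convex order, whose product is then a worst case. Examples are the Edmundson–Madansky bound [9] and the mean absolute deviation bound of Ben-Tal and Hochman (1972) [2], developed for optimization by Postek et al. (2018) [12]. See also [1, 11] and the survey [7]. The mean-variance family of Scarf (1958) [14] has no greatest element. Its least upper bound is a Student distribution of infinite variance, as shown in Müller and Stoyan (2002) [10] and discussed by Das, Dhara and Natarajan (2021) [4]. We know of no earlier tight guarantee for (1.2) with this family, and of no converse to the classical method.

Approximation ratios are of little use here, even for nonnegative costs (Remark 3.5). As is customary for safe approximations [1], we measure instead by how much the uncertainty must be enlarged. We call $\mathbf x\in\mathcal X$ a **$(\kappa,\varepsilon)$-solution** if

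$$R_1(\mathbf x)\le\mathrm{OPT}_\kappa+\varepsilon .$$

Let $\mathcal V$ be the family of distributions with mean zero and variance at most one. Other known means and variance bounds are absorbed into $\mathbf A(\cdot)$ and $\mathbf b(\cdot)$. Our results are as follows.

1. For $\mathcal P=\mathcal V$, a randomized algorithm finds a $\big(\sqrt{\frac12\ln r}+O(1),\varepsilon\big)$-solution in time polynomial in the input size and $\log(1/\varepsilon)$ (Theorem 2.4). The leading constant is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3.4).
2. Let $\mathcal P$ be convex and weakly closed, with bounded second moments. Fix $\kappa\ge1$, $\lambda$ and $\alpha$, and let $\mathcal Q$ be 1-Lipschitz in $\boldsymbol\zeta$ for the maximum norm. If some $\nu\in\mathcal P$, dilated by $\kappa$, dominates all of $\mathcal P$ in convex order, then samples of $\nu$ yield $(\kappa,\varepsilon)$-solutions in polynomial time. If there is no such $\nu$, finding them is NP-hard for some $\varepsilon>0$ (Theorem 3.3).

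The positive half of the second result is the classical method combined with sampling. The converse is new. It says that a comparison between distributions of a single factor determines what any efficient algorithm can guarantee.

Section 2 derives the linear program for $\mathcal V$. Section 3 treats general families and proves the lower bounds. Section 4 applies the results to standard families.

**Notations.** The input size is $L$, and $\mathbf e_i$ is the $i$-th unit vector. We write $\mu\le_{cx}\nu$ if $\mathbb E_\mu f\le\mathbb E_\nu f$ for all convex $f$, and use the same symbol for random vectors. The dilation $\kappa\nu$ is the distribution of $\kappa\tilde t$ for $\tilde t\sim\nu$. Finally, $\beta=\lambda/(1-\alpha)$.

## 2 Factors with given means and variances

By the formula of Rockafellar and Uryasev [13],

$$\rho(\mathcal Q(\mathbf x,\tilde{\boldsymbol\zeta}))=\min_{v}\mathbb E F_{\mathbf x,v}(\tilde{\boldsymbol\zeta}),\qquad F_{\mathbf x,v}=\mathcal Q(\mathbf x,\cdot)+\lambda v+\beta(\mathcal Q(\mathbf x,\cdot)-v)_+ .\tag{2.1}$$

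The function $F_{\mathbf x,v}(\boldsymbol\zeta)$ is convex in $\boldsymbol\zeta$, and it is convex in $(\mathbf x,v)$. In particular, the left side of (2.1) is monotone in convex order.

We also use the following standard *replacement rule*. If the conditional distribution of each component of a random vector, given the past, is $\le_{cx}\nu$, then the vector is dominated by a vector of independent copies of $\nu$. To see this, replace the components from last to first. Integrating out one variable of a convex function leaves a convex function.

For $B\ge1$, let $B_0=(B-1/B)/2$. Let $\nu_B$ have density $\frac12(1+t^2)^{-3/2}$ on $[-B_0,B_0]$ and mass $1/(1+B^2)$ at each of $\pm B$. Let $\mathcal V_B$ consist of the members of $\mathcal V$ supported on $[-B,B]$. The next lemma is a bounded version of the Student envelope in [10].

**Lemma 2.1** *The distribution $\nu_B$ is the least upper bound of $\mathcal V_B$ in convex order. Its variance is $1+\ln B$.*

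**Proof.** Integration gives total mass one and variance

$$\Big(\ln B-\frac{B^2-1}{B^2+1}\Big)+\frac{2B^2}{B^2+1}=1+\ln B.$$

It also gives

$$\mathbb E_{\nu_B}(\tilde t-s)_+=\begin{cases}\frac12(\sqrt{1+s^2}-s),&0\le s\le B_0,\\ (B-s)/(1+B^2),&B_0\le s\le B.\end{cases}$$

Among centered distributions, convex order is the pointwise order of these functions of $s$ [10]. By symmetry it suffices to consider $s\ge0$.

For $\mu\in\mathcal V_B$ we have $\mathbb E_\mu(\tilde t-s)_+=\frac12(\mathbb E_\mu|\tilde t-s|-s)\le\frac12(\sqrt{1+s^2}-s)$. The left side is convex in $s$ and vanishes at $B$, which gives the required bound on $[B_0,B]$ too. For $s\le B_0$, equality holds for the centered distribution on $s\pm\sqrt{1+s^2}$. For $s\ge B_0$, it holds for the centered distribution on $\{B,-1/B\}$. Both belong to $\mathcal V_B$. $\square$

Now let $\mathcal P=\mathcal V$, and set

$$M=4\lceil\sqrt r\,\rceil,\qquad B=M+1,\qquad a=\sqrt{1+\ln B}.$$

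Choose an integer $p\in[a+3,a+5]$ and put $\theta=1/p\le1/4$. Let $\tilde{\boldsymbol\eta}$ have independent components with distribution $\nu_B/(1-\theta)$.

Values of a factor beyond $M$ will be represented by scenarios in which only one factor moves. Take a grid $\mathcal G=\{g_0,2g_0,4g_0,\dots,\bar g\}$ with $g_0=pM$ and $\bar g\ge2rB$. For convex $f:\mathbb R^r\to\mathbb R$, define

$$J_i(f)=\max_{g\in\mathcal G}\frac{f(g\mathbf e_i)+f(-g\mathbf e_i)-2f(\mathbf 0)}{g^2},\qquad J(f)=\sum_{i=1}^rJ_i(f),$$

$$\Phi_C(f)=(1-\theta)\,\mathbb Ef(\tilde{\boldsymbol\eta})+\theta f(\mathbf 0)+C\,J(f).\tag{2.2}$$

Let $h\ge0$ be $f$ minus a supporting affine function at the origin. Suppose that $\|\mathbf w\|_1\le\bar g$, and let $g$ be the least grid point with $g\ge\|\mathbf w\|_1$. Then $g\le g_0+2\|\mathbf w\|_1$. The vector $\mathbf w$ is a convex combination of the origin and the points $\operatorname{sign}(w_i)g\mathbf e_i$, the latter with weights $|w_i|/g$. Since $h(\pm g\mathbf e_i)\le g^2J_i(f)$,

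$$0\le h(\mathbf w)\le(g_0+2\|\mathbf w\|_1)\sum_i|w_i|\,J_i(f).\tag{2.3}$$

The next two lemmas place $\Phi$ between the original problem and the dilated one. The splitting into moderate values and large jumps is in the spirit of Fuk and Nagaev [6].

**Lemma 2.2** *Let $f$ be convex and $\Lambda$-Lipschitz for $\|\cdot\|_1$. Suppose that $\tilde{\boldsymbol\zeta}$ is a martingale difference sequence with conditional variances at most one; this includes independent components from $\mathcal V$. Then*

$$\mathbb Ef(\tilde{\boldsymbol\zeta})\le\Phi_{3p-1}(f)+6pr\Lambda/\bar g .$$

**Proof.** Write $\mathbb E_{i-1}$ for expectation given the first $i-1$ factors. Clip $\tilde\zeta_i$ to $[-M,M]$ and subtract the conditional mean. Call the result $\tilde\xi_i$, and put $\tilde w_i=\tilde\zeta_i-\tilde\xi_i$. Both sequences are martingale differences with conditional variances at most one. From $(|t|-M)_+\le t^2/(4M)$ we obtain

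$$|\tilde\xi_i|\le B,\qquad \mathbb E_{i-1}|\tilde w_i|\le\frac1{2M}.$$

Conditioning gives $\mathbb E|\tilde w_i\tilde w_j|\le1/(4M^2)$ for $i\ne j$. Hence

$$\mathbb E\big[|\tilde w_i|\,\|\tilde{\mathbf w}\|_1\big]\le1+\frac r{4M^2}\le\frac{65}{64}.$$

By convexity,

$$\mathbb Ef(\tilde{\boldsymbol\zeta})\le(1-\theta)\,\mathbb Ef\big(\tilde{\boldsymbol\xi}/(1-\theta)\big)+\theta\,\mathbb Ef(\tilde{\mathbf w}/\theta).$$

Lemma 2.1 and the replacement rule bound the first term by $(1-\theta)\mathbb Ef(\tilde{\boldsymbol\eta})$.

For the second term, continue the grid to infinity. This increases each $J_i(f)$ by at most $2\Lambda/\bar g$ and makes (2.3) valid for every $\mathbf w$. Since $\tilde{\mathbf w}$ is centered,

$$\theta\,\mathbb Ef(\tilde{\mathbf w}/\theta)\le\theta f(\mathbf 0)+\sum_i\Big(J_i(f)+\frac{2\Lambda}{\bar g}\Big)\,\mathbb E\big[(g_0+2p\|\tilde{\mathbf w}\|_1)\,|\tilde w_i|\big].$$

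Each expectation in the sum is at most $p/2+65p/32\le3p-1$. $\square$

Let $V$ be a bound on $|\mathcal Q(\mathbf x,\mathbf w)|$ for $\mathbf x\in\mathcal X$ and $\|\mathbf w\|_\infty\le\bar g$.

**Lemma 2.3** *For every $\mathbf x\in\mathcal X$,*

$$\mathbf c^T\mathbf x+\min_{|v|\le V}\Phi_{4p}(F_{\mathbf x,v})\le R_{a+9}(\mathbf x).$$

**Proof.** Let $\boldsymbol\pi=(\pi_{ig})$ consist of one probability vector on $\mathcal G$ for each $i$. Let $\omega_\pi$ be the measure with mass $4p\pi_{ig}/g^2$ at each of $\pm g\mathbf e_i$. Its total mass satisfies $|\omega_\pi|\le8pr/g_0^2\le\theta/2$. Thus

$$\mathbb P_\pi=(1-\theta)\operatorname{Law}(\tilde{\boldsymbol\eta})+\omega_\pi+(\theta-|\omega_\pi|)\,\delta_{\mathbf 0}$$

is a probability distribution, and $\Phi_{4p}(f)=\max_\pi\mathbb E_{\mathbb P_\pi}f$.

The quantity $\mathbb E_{\mathbb P_\pi}F_{\mathbf x,v}$ is affine in $\boldsymbol\pi$ and convex in $v$. Its minimum over all real $v$ is attained at a quantile of $\mathcal Q$, which lies in $[-V,V]$. By the minimax theorem, there is therefore a $\boldsymbol\pi$ for which $\min_{|v|\le V}\Phi_{4p}(F_{\mathbf x,v})$ equals $\rho(\mathcal Q(\mathbf x,\cdot))$ under $\mathbb P_\pi$.

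It remains to dominate $\mathbb P_\pi$ by a product distribution. Let $\tilde{\mathbf s}$ be independent of $\tilde{\boldsymbol\eta}$ and have independent components. The component $\tilde s_i$ takes each value $\pm g$ with probability $8p\pi_{ig}/g^2$, and is zero otherwise. Then $\operatorname{Var}\tilde s_i=16p$, and the probabilities of the events $\tilde s_i\ne0$ sum to at most $\theta\le1/2$. Hence $\mathbb P\{\tilde{\mathbf s}=g\mathbf e_i\}\ge4p\pi_{ig}/g^2$, and $\operatorname{Law}(\tilde{\mathbf s})-\omega_\pi$ is a nonnegative symmetric measure.

Let $f$ be convex. Apply Jensen's inequality in $\tilde{\boldsymbol\eta}$ on the part $\omega_\pi$, and in $\tilde{\mathbf s}$ on the remainder. This gives

$$\mathbb Ef(\tilde{\boldsymbol\eta}+\tilde{\mathbf s})\ge\int f\,d\omega_\pi+(1-|\omega_\pi|)\,\mathbb Ef(\tilde{\boldsymbol\eta})\ge\mathbb E_{\mathbb P_\pi}f,$$

where the last step uses $\mathbb Ef(\tilde{\boldsymbol\eta})\ge f(\mathbf 0)$. The components of $\tilde{\boldsymbol\eta}+\tilde{\mathbf s}$ are independent and centered. Their variance is

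$$\frac{a^2}{(1-\theta)^2}+16p\le(a+1)^2+16(a+5)=(a+9)^2 .$$

The claim follows from (2.1). $\square$

We now turn (2.2) into a linear program. Draw $N$ samples $\boldsymbol\eta^1,\dots,\boldsymbol\eta^N$ of $\tilde{\boldsymbol\eta}$. Let $\mathcal W$ be the list of scenarios $\mathbf 0$, $\pm\boldsymbol\eta^k$ and $\pm g\mathbf e_i$. Consider

$$\begin{aligned}
\min\quad&\mathbf c^T\mathbf x+\frac{1-\theta}{2N}\sum_{k=1}^N\big(t_{\boldsymbol\eta^k}+t_{-\boldsymbol\eta^k}\big)+\theta t_{\mathbf 0}+3p\sum_{i=1}^ru_i\\
\text{s.t.}\quad&\mathbf A(\mathbf w)\mathbf x+\mathbf D\mathbf y_{\mathbf w}=\mathbf b(\mathbf w),\quad\mathbf y_{\mathbf w}\ge0,&&\mathbf w\in\mathcal W,\\
&t_{\mathbf w}\ge\mathbf q^T\mathbf y_{\mathbf w}+\lambda v,\quad t_{\mathbf w}\ge(1+\beta)\mathbf q^T\mathbf y_{\mathbf w}+(\lambda-\beta)v,&&\mathbf w\in\mathcal W,\\
&g^2u_i\ge t_{g\mathbf e_i}+t_{-g\mathbf e_i}-2t_{\mathbf 0},&&i\le r,\ g\in\mathcal G,\\
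&\mathbf x\in\mathcal X,\quad|v|\le V.
\end{aligned}\tag{2.4}$$

Eliminating $\mathbf u$ leaves a maximum of linear functions of $\mathbf t$. Their coefficients are nonnegative, because the coefficient of $t_{\mathbf 0}$ is at least $\theta-6pr/g_0^2>0$. So it is optimal to take $t_{\mathbf w}=F_{\mathbf x,v}(\mathbf w)$. Thus (2.4) minimizes $\mathbf c^T\mathbf x+\widehat\Phi(F_{\mathbf x,v})$, where $\widehat\Phi$ is $\Phi_{3p}$ with $\mathbb Ef(\tilde{\boldsymbol\eta})$ replaced by the average $\widehat{\mathbb E}f$ over the points $\pm\boldsymbol\eta^k$.

**Theorem 2.4** *Let $\mathcal P=\mathcal V$ and*

$$\kappa_r=\sqrt{1+\ln(4\lceil\sqrt r\,\rceil+1)}+9=\sqrt{\tfrac12\ln r}+O(1).$$

*Given $0<\varepsilon<1$, a randomized algorithm running in time polynomial in $L$ and $\log(1/\varepsilon)$ solves one program (2.4). It returns $\hat{\mathbf x}\in\mathcal X$ and a number $U$ such that, with probability at least $0.99$,*

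$$R_1(\hat{\mathbf x})\le U\le\mathrm{OPT}_{\kappa_r}+\varepsilon .$$

*The first inequality also holds when $R_1$ is taken over all martingale difference sequences with conditional variances at most one. The parameters $\lambda$ and $\alpha$ may be part of the input.*

**Proof.** Below, "poly" means polynomial in $L$ and $\log(1/\varepsilon)$. The vertices of $\mathcal X$ and of the dual polytope have polynomial size. We can therefore compute a common Lipschitz constant $\Lambda=2^{\rm poly}$ for the functions $F_{\mathbf x,v}$. Put $\tau=\varepsilon/9$, and take $\bar g=2^{\rm poly}$ with $\bar g\ge6pr\Lambda/\tau$. Then $|\mathcal G|$ is polynomial, and we can take $V=2^{\rm poly}$.

The term $J$ also controls the sampling error. Since $\|\tilde{\boldsymbol\eta}\|_\infty\le2B$, inequality (2.3) gives, for every convex $f$,

$$0\le\tfrac12\big(f(\tilde{\boldsymbol\eta})+f(-\tilde{\boldsymbol\eta})\big)-f(\mathbf 0)\le H\,J(f),\qquad H=2B(g_0+4rB).$$

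By Hoeffding's inequality, $|\widehat{\mathbb E}f-\mathbb Ef(\tilde{\boldsymbol\eta})|\le J(f)$ except with probability $2e^{-2N/H^2}$. The number $H$ is polynomial in $r$ and does not depend on $f$.

We make this uniform by the usual net argument [15]. For $\|\mathbf w\|_\infty\le\bar g$, the map $(\mathbf x,v)\mapsto F_{\mathbf x,v}(\mathbf w)$ is $2^{\rm poly}$-Lipschitz. Hence $\mathcal X\times[-V,V]$ has a net of $2^{\rm poly}$ points that approximates all these values within $\tau$. It also approximates $J$ within $4r\tau/g_0^2\le\tau$. With $N=H^2\cdot{\rm poly}$, a union bound gives, with probability at least $0.995$,

$$|\widehat{\mathbb E}F_{\mathbf x,v}-\mathbb EF_{\mathbf x,v}(\tilde{\boldsymbol\eta})|\le J(F_{\mathbf x,v})+3\tau\quad\text{for all }(\mathbf x,v)\in\mathcal X\times[-V,V].$$

The quantile function of $\nu_B$ is explicit. Polynomially many random bits therefore give rational points within $\|\cdot\|_1$-distance $\tau/\Lambda$ of exact samples, except with total probability $0.005$. This adds $\tau$ to the error. Consequently, for all these $(\mathbf x,v)$,

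$$\Phi_{3p-1}(F_{\mathbf x,v})-4\tau\le\widehat\Phi(F_{\mathbf x,v})\le\Phi_{4p}(F_{\mathbf x,v})+4\tau .$$

Let $(\hat{\mathbf x},\hat v)$ solve (2.4), and let $U$ be the optimal value plus $5\tau$. Lemma 2.2 and (2.1) give $R_1(\hat{\mathbf x})\le U$, also for martingale differences. Lemma 2.3 gives $U\le R_{\kappa_r}(\mathbf x)+9\tau$ for every $\mathbf x\in\mathcal X$. $\square$

## 3 General families and hardness

We now allow the factors to come in independent blocks of a fixed dimension $d$. In (1.2), each block has its own distribution in a family $\mathcal P$ on $\mathbb R^d$. The parameters $\lambda$ and $\alpha$ are fixed throughout this section.

**Assumption 1** The family $\mathcal P$ is nonempty, convex and weakly closed, and $\sup_{\mu\in\mathcal P}\mathbb E_\mu\|\tilde{\mathbf t}\|_2^2<\infty$.

Call $\kappa\ge1$ **admissible** if there is a $\nu\in\mathcal P$ such that

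$$\mu\le_{cx}\kappa\nu\qquad\text{for all }\mu\in\mathcal P.\tag{3.1}$$

Condition (3.1) lets one scenario distribution serve for every recourse problem. *Can an algorithm that inspects the recourse problem do better?* To show that it cannot, we reduce from the following problem.

**Problem 1** (Label cover) The input, of size $n_0$, is a bipartite graph, a probability distribution on its edges, an alphabet $\Sigma$ with $|\Sigma|\le n_0$, and a set $\Pi_e\subseteq\Sigma^2$ of allowed pairs for each edge $e$. Its value $\mathrm{val}$ is the largest probability, over labelings of the vertices, that an edge receives an allowed pair.

Dinur and Steurer [5, Corollary 1.4] proved that, for every constant $c>0$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le(\log n_0)^{-c}$.

The first step hides an assignment of $K$ types to a set of positions. It uses the second-moment computation of the leftover hash lemma [17].

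**Lemma 3.1** *Let $K$ be a power of two. From an instance of Problem 1 one can construct, in time polynomial in $n_0$ and $K$:*

- *a probability distribution on at most $2n_0\max\{K,n_0^2\}$ positions $u$;*
- *a bounded polyhedron $\mathcal M=\{\mathbf m\ge0:\mathbf H\mathbf m=\mathbf h\}$;*
- *linear forms $\pi_{uj}(\mathbf m)$, $j=1,\dots,K$, with nonnegative coefficients and $\sum_j\pi_{uj}=1$ on $\mathcal M$.*

*They have the following properties.*

*(a) If $\mathrm{val}=1$, then for some $\mathbf m\in\mathcal M$ every vector $(\pi_{uj}(\mathbf m))_j$ is a unit vector.*

*(b) Every $\mathbf m\in\mathcal M$ satisfies $\mathbb E_u\sum_j|\pi_{uj}(\mathbf m)-1/K|\le\sqrt{K\,\mathrm{val}}$.*

**Proof.** Discard edges of probability zero. A point of $\mathcal M$ consists of a distribution $m_w$ on $\Sigma$ for each vertex $w$, and a distribution $m_e$ on $\Pi_e$ for each edge $e=ww'$ with marginals $m_w$ and $m_{w'}$. Then

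$$\|m_e\|_2^2\le\sum_{(s,s')\in\Pi_e}m_w(s)\,m_{w'}(s').$$

The right side is the probability that independent labels drawn from the $m_w$ satisfy $e$. Hence $\mathbb E_e\|m_e\|_2^2\le\mathrm{val}$.

Embed $\Sigma^2$ in the smallest field $\mathbb F$ of characteristic two with at least $\max\{K,|\Sigma|^2\}$ elements. For $z\in\mathbb F$, let $\chi_z(s)\in\{1,\dots,K\}$ be given by the first $\log_2K$ binary coordinates of $zs$. For uniform $z$, two distinct elements collide under $\chi_z$ with probability $1/K$.

A position is a pair $u=(e,z)$, with $e$ drawn from the edge distribution and $z$ uniform. Put $\pi_{uj}(\mathbf m)=m_e(\chi_z^{-1}(j))$. Then

$$\mathbb E_z\sum_j(\pi_{uj}-1/K)^2=\mathbb E_z\sum_j\pi_{uj}^2-1/K\le\|m_e\|_2^2 .$$

The Cauchy–Schwarz inequality gives (b). A labeling that satisfies all edges gives (a). $\square$

The second step uses test functions $\varphi_1,\dots,\varphi_K:\mathbb R^d\to\mathbb R$, each a maximum of finitely many rational affine functions. We require, for rational numbers $0<\gamma\le1\le\Gamma$ and $\sigma\ge1$:

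- **(T1)** For each $j$, some $\mu_j\in\mathcal P$ has $\mathbb E_{\mu_j}\varphi_j\ge\gamma$.
- **(T2)** Every $\nu\in\mathcal P$ has $\frac1K\sum_j\mathbb E_{\kappa\nu}\varphi_j\le-\gamma$.
- **(T3)** For all $\nu\in\mathcal P$ and all $j$, we have $|\mathbb E_\nu\varphi_j|\le\Gamma$, $|\mathbb E_{\kappa\nu}\varphi_j|\le\Gamma$ and $\operatorname{Var}_{\kappa\nu}\varphi_j\le\sigma^2$.

So an adversary who knows which test is applied to a block can make it positive on average, while one who does not know fails even after dilation. The idea is analogous to Vondrák's symmetry gap for submodular maximization [16].

**Lemma 3.2** *Assume (T1)–(T3), with $K$ a power of two. Let*

$$N\ge\Big(\frac{4K\sigma}{\gamma(1-\alpha)}\Big)^2,\qquad\varepsilon=\frac{\gamma^2}{8\Gamma}.$$

*Distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le\gamma^2/(16K\Gamma^2)$ reduces to finding a $(\kappa,\varepsilon)$-solution of an instance with $\mathcal X=[0,1]$ and $N$ blocks per position. The reduction takes time polynomial in $n_0$, $N$ and the size of the tests.*

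**Proof.** If $\mathcal M$ is empty, then $\mathrm{val}<1$ and we are done. Otherwise, introduce blocks $\boldsymbol\zeta^{u1},\dots,\boldsymbol\zeta^{uN}$ for each position $u$, and define

$$\Psi_{uj}(\boldsymbol\zeta)=\frac1N\sum_{k=1}^N\varphi_j(\boldsymbol\zeta^{uk}),\qquad f(\boldsymbol\zeta)=\max_{\mathbf m\in\mathcal M}\mathbb E_u\sum_j\pi_{uj}(\mathbf m)\Psi_{uj}(\boldsymbol\zeta).\tag{3.2}$$

Take $\mathbf c=0$ and $\mathcal Q(x,\boldsymbol\zeta)=xf(\boldsymbol\zeta)$.

We first check that $\mathcal Q$ has the form (1.1). Let $\mathbf C\ge0$ be the matrix with $\mathbf m^T\mathbf C\mathbf t=\mathbb E_u\sum_j\pi_{uj}(\mathbf m)\frac1N\sum_kt_{ukj}$. By linear programming duality, for $x\ge0$,

$$xf(\boldsymbol\zeta)=\min_{\mathbf z,\mathbf t}\big\{\mathbf h^T\mathbf z:\ \mathbf H^T\mathbf z\ge\mathbf C\mathbf t,\ \ t_{ukj}\ge x\,\ell(\boldsymbol\zeta^{uk})\text{ for all }u,k,j\text{ and all affine pieces }\ell\text{ of }\varphi_j\big\}.$$

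The right-hand sides have the form $-\mathbf A(\boldsymbol\zeta)x$. Since $\mathcal M$ is nonempty and bounded, some $\mathbf z$ has $\mathbf H^T\mathbf z>0$. The program is therefore feasible for every right-hand side. Its standard form has a nonempty, bounded dual polyhedron, as required.

Suppose that $\mathrm{val}=1$. Take $\mathbf m$ from Lemma 3.1(a), and let $j(u)$ be the type it assigns to $u$. Draw the blocks of position $u$ independently from $\mu_{j(u)}$. Then $\mathbb Ef\ge\gamma$ by (T1). Since CVaR is at least the mean, $R_1(x)\ge(1+\lambda)\gamma x$. Also $\mathrm{OPT}_\kappa\le R_\kappa(0)=0$. Every $(\kappa,\varepsilon)$-solution thus satisfies

$$x\le\frac\gamma{8\Gamma}.$$

Suppose instead that $\mathrm{val}\le\gamma^2/(16K\Gamma^2)$. Take any independent blocks with distributions in $\mathcal P$, and put

$$\psi_{uj}=\mathbb E\Psi_{uj}(\kappa\tilde{\boldsymbol\zeta}),\qquad\tilde\Delta=\mathbb E_u\sum_j|\Psi_{uj}(\kappa\tilde{\boldsymbol\zeta})-\psi_{uj}|.$$

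By (T2), (T3) and Lemma 3.1(b), every $\mathbf m\in\mathcal M$ has

$$\mathbb E_u\sum_j\pi_{uj}(\mathbf m)\psi_{uj}\le-\gamma+\Gamma\sqrt{K\,\mathrm{val}}\le-\tfrac34\gamma .$$

Independence and (T3) then give

$$f(\kappa\tilde{\boldsymbol\zeta})\le-\tfrac34\gamma+\tilde\Delta,\qquad\mathbb E\tilde\Delta\le K\sigma/\sqrt N.\tag{3.3}$$

As $\tilde\Delta\ge0$, we have $\rho(\tilde\Delta)\le(1+\lambda)\mathbb E\tilde\Delta/(1-\alpha)\le(1+\lambda)\gamma/4$. Hence $\mathrm{OPT}_\kappa\le R_\kappa(1)\le-(1+\lambda)\gamma/2$. On the other hand, fixing any $\mathbf m$ in (3.2) shows that $R_1(x)\ge-(1+\lambda)\Gamma x$. Since $\varepsilon\le\gamma/8$, every $(\kappa,\varepsilon)$-solution satisfies

$$x\ge\frac{3\gamma}{8\Gamma}.$$

The decision $x$ therefore distinguishes the two cases. $\square$

Call an instance **normalized** if $\mathcal Q(\mathbf x,\cdot)$ is 1-Lipschitz for $\|\cdot\|_\infty$ for every $\mathbf x\in\mathcal X$. This fixes the unit in which $\varepsilon$ is measured.

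**Theorem 3.3** *Fix a family $\mathcal P$ satisfying Assumption 1 and a number $\kappa\ge1$.*

*(a) Suppose that $\nu$ satisfies (3.1) and that samples of $\nu$ are available. Then a $(\kappa,\varepsilon)$-solution of any normalized instance can be found, with probability at least $0.99$, in time polynomial in $L$ and $1/\varepsilon$.*

*(b) If $\kappa$ is not admissible, then there is an $\varepsilon>0$ for which finding a $(\kappa,\varepsilon)$-solution of normalized instances is NP-hard.*

**Proof.** (a) Let $\tilde{\boldsymbol\xi}$ have independent blocks with distribution $\kappa\nu$. The replacement rule and (2.1) give

$$R_1(\mathbf x)\le\mathbf c^T\mathbf x+\rho(\mathcal Q(\mathbf x,\tilde{\boldsymbol\xi}))\le R_\kappa(\mathbf x).$$

It suffices to minimize the middle expression within $\varepsilon$.

Clip the components of $\tilde{\boldsymbol\xi}$ to $[-T,T]$. The expected change in the maximum norm is $O(r/T)$, because second moments are bounded. Thus $\rho$ changes by at most $\varepsilon/8$ for some $T=O(r/\varepsilon)$. On the resulting cube, each $F_{\mathbf x,v}$ has oscillation at most $2(1+\beta)T$, and $v$ may be restricted to an interval of length $2^{\rm poly}$. Hoeffding's inequality and a net, as in Theorem 2.4, show that polynomially many rounded samples approximate $\mathbb EF_{\mathbf x,v}$ uniformly within $\varepsilon/8$. The sample average problem is a linear program, and its solution is the required decision.

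(b) For each $\nu\in\mathcal P$ there are $\mu\in\mathcal P$ and a convex $\varphi$ with $\mathbb E_\mu\varphi>\mathbb E_{\kappa\nu}\varphi$. By monotone approximation and a small perturbation of coefficients, $\varphi$ can be taken to be a maximum of finitely many rational affine functions.

For such a pair, consider the affine function $G(\nu')=\mathbb E_\mu\varphi-\mathbb E_{\kappa\nu'}\varphi$ on $\mathcal P$. Bounded second moments make $G$ weakly continuous and $\mathcal P$ weakly compact. The open sets $\{G>0\}$ cover $\mathcal P$, so finitely many of them do, say those of $G_1,\dots,G_k$.

The image of $\mathcal P$ under $(G_1,\dots,G_k)$ is convex, compact and disjoint from the nonpositive orthant. By strict separation, some convex combination of the $G_j$ is at least $4\gamma$ on $\mathcal P$, for a rational $\gamma>0$. Round its weights to multiples of $1/K$, where $K$ is a large power of two, and repeat the functions accordingly. We obtain $K$ pairs $(\mu_j,\varphi_j)$ with

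$$\frac1K\sum_j\big(\mathbb E_{\mu_j}\varphi_j-\mathbb E_{\kappa\nu}\varphi_j\big)\ge3\gamma\qquad\text{for all }\nu\in\mathcal P.$$

Add a rational constant to each $\varphi_j$ so that $\gamma\le\mathbb E_{\mu_j}\varphi_j\le2\gamma$. Then (T1) and (T2) hold. Rescale the tests and $\gamma$ together so that $\gamma\le1$ and each test is 1-Lipschitz for $\|\cdot\|_\infty$. This makes the instance (3.2) normalized, and (T3) follows from Assumption 1.

All parameters of Lemma 3.2 are now constants, so the hardness of Problem 1 completes the proof. $\square$

For $\mathcal V$, explicit tests show that the leading term in Theorem 2.4 is optimal.

**Theorem 3.4** *Let $\mathcal P=\mathcal V$. For every fixed $\delta_0\in(0,1)$, it is NP-hard to find a $(\kappa,1)$-solution with $\kappa=(1-\delta_0)\sqrt{\frac12\ln r}$, even when $\mathcal X=[0,1]$.*

**Proof.** Fix a small rational $\delta>0$, and let $n_0$ be large. Let $K$ be the least power of two with $K\ge\delta^{-2}\ln n_0$. Put $a_k=\delta^{-1}(1+\delta)^k$, and use the $K$ tests

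$$\varphi_{k,\pm}(t)=4a_k(\pm t-a_k)_+-(1-2\delta),\qquad0\le k<K/2.$$

The centered distribution on $\{2a_k,-1/(2a_k)\}$ has variance one and puts mass $1/(1+4a_k^2)$ on $2a_k$. It gives

$$\mathbb E\varphi_{k,+}=2\delta-\frac1{1+4a_k^2}\ge\delta.$$

Its reflection does the same for $\varphi_{k,-}$. So (T1) holds with $\gamma=\delta$.

Since $a_k=(1+\delta)(a_k-a_{k-1})/\delta$, comparison with an integral gives

$$\sum_k4a_k(|t|-a_k)_+\le\frac{4(1+\delta)}\delta\int_0^\infty(|t|-s)_+\,ds=\frac{2(1+\delta)}{\delta}\,t^2 .$$

Hence (T2) holds whenever

$$\kappa^2\le\kappa_0^2:=\frac{1-3\delta}{1+\delta}\cdot\frac{\delta K}2 .$$

Each function $4a_k(\pm t-a_k)_+$ lies between $0$ and $t^2$ and is $4a_k$-Lipschitz. So for these $\kappa$, (T3) holds with $\Gamma=K$ and $\sigma=4Ka_{K/2}$.

Lemma 3.2 needs $\mathrm{val}\le\delta^2/(16K^3)$ in the negative case, which follows from $\mathrm{val}\le(\log n_0)^{-4}$. It allows $N=O(K^4e^{\delta K})$, which is polynomial in $n_0$. There are at most $2n_0^3$ positions, so

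$$\ln r\le3\ln n_0+\delta K+O(\log K)\le(1+4\delta)\,\delta K.$$

It follows that

$$\kappa_0^2\ge\frac{1-3\delta}{(1+\delta)(1+4\delta)}\cdot\frac{\ln r}2 .$$

For small $\delta$, this is at least $(1-\delta_0)^2\frac12\ln r$. Finally, multiplying $\mathbf q$ by $8\Gamma/\gamma^2$ turns the additive error into one. $\square$

**Remark 3.5** Suppose that Assumption 1 holds and $\kappa=1$ is not admissible. In the proof of Theorem 3.3(b), take $\mathcal X=\{1\}$ and $\mathcal Q=\max\{f,0\}$, so that the cost is nonnegative and only $\mathbf b$ need be random. The optimal value is at least $\gamma$ in one case. In the other case it is $O(N^{-1/2})$, by (3.3). Taking $N$ to be a large power of $n_0$ shows that approximating $\mathrm{OPT}_1$ within a ratio $r^{1/2-\delta}$ is NP-hard for every $\delta>0$. This is why we measure quality by dilation.

## 4 Applications

We apply Theorem 3.3 to standard families, for normalized instances and fixed $\lambda$ and $\alpha$. We then compare with the covariance model.

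### 4.1 Given means, variances and ranges

Demands and yields usually have known bounds, which leads to the family $\mathcal V_B$. It satisfies Assumption 1. If $\kappa\nu$ dominates $\mathcal V_B$ with $\nu\in\mathcal V_B$, then it dominates $\nu_B$ by Lemma 2.1. Comparing variances gives $\kappa^2\ge1+\ln B$. Conversely, for such $\kappa$, the distribution $\nu=\nu_B/\kappa$ belongs to $\mathcal V_B$ and satisfies (3.1). This proves the following.

**Corollary 4.1** *Let $\mathcal P=\mathcal V_B$ with $B\ge1$ rational. For normalized instances, sampling from $\nu_B$ gives a $(\sqrt{1+\ln B},\varepsilon)$-solution, with high probability, in time polynomial in $L$ and $1/\varepsilon$. For every $1\le\kappa<\sqrt{1+\ln B}$, finding a $(\kappa,\varepsilon)$-solution is NP-hard for some $\varepsilon>0$.*

The threshold is about $1.45$ for $B=3$ and about $1.82$ for $B=10$. It does not depend on the number of factors or on the size of the recourse problem.

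### 4.2 Other descriptions of the marginals

The value $\kappa=1$ is admissible exactly when $\mathcal P$ has a greatest element in convex order. This holds for a given mean and range [9], and also when a bound on the mean absolute deviation is added [2]. Theorem 3.3(b) shows that the property is necessary: under Assumption 1, a family without a greatest element admits no polynomial-time additive approximation scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

At the other extreme, distributions that are comparable in convex order have the same mean. If $\mathcal P$ contains two distributions with different means, then no $\kappa$ is admissible. For example, let the mean of each independent factor range over a fixed nondegenerate interval, as the mean constraint of [8] permits, and bound its second moment. Then every constant dilation factor is NP-hard to attain.

### 4.3 Comparison with the covariance model

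One can approximate (1.2) safely by optimizing over all centered distributions with covariance at most $\mathbf I$. This is the model of [8] with known means. Even if solved exactly, it can give a much weaker bound than (2.4).

Let $\lambda=0$, let $r$ be a power of two, and let $\mathbf h_1,\dots,\mathbf h_r$ be an orthonormal basis with entries $\pm r^{-1/2}$. Take $\mathcal Q=\max_j|\mathbf h_j^T\boldsymbol\zeta|$. The uniform distribution on the points $\pm\sqrt r\,\mathbf h_j$ has covariance $\mathbf I$ and gives $\mathcal Q=\sqrt r$.

For independent factors from $\mathcal V$, symmetrization and the maximal inequality for sums with random signs give

$$\mathbb E\mathcal Q\le2\sqrt{2\ln(2r)}\ \mathbb E\Big(\frac1r\sum_i\tilde\zeta_i^2\Big)^{1/2}\le\sqrt{8\ln(2r)} .$$

Since $\mathcal Q$ is positively homogeneous, the covariance bound exceeds $R_\kappa$ unless $\kappa\ge\sqrt{r/(8\ln(2r))}$. Theorem 2.4 needs only $\sqrt{\frac12\ln r}+O(1)$, and its linear program has polynomial size.

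## 5 Concluding remarks

For independent factors and complete recourse, we have identified the best dilation factor attainable in randomized polynomial time, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. With given means and variance bounds it is $(1+o(1))\sqrt{\frac12\ln r}$. For a general family under Assumption 1 it is determined by the convex-order condition (3.1), provided that the dominating distribution can be sampled and the error is measured on normalized instances.

The results do not cover factors that are merely uncorrelated. The additive constant $9$ and the sample size in Theorem 2.4 have not been optimized, and we have not tested (2.4) numerically. The lower bounds use general linear recourse, so special structures such as the material order and transportation problems of [8] may allow smaller factors.
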